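\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator*{\Lim}{Lim}

\title{Separable Contraction of Irreducible Monotone Systems:\\ Necessary and Sufficient Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coogan obtained separable Lyapunov functions for monotone systems whose Jacobian has negative weighted column sums or row sums. We replace these two conditions by a single weaker test, which mixes column and row sums and expresses contraction in a weighted $\ell_p$ norm. We then prove a converse. If the Jacobian is irreducible on an open rectangle, every continuous sum- or max-separable incremental Lyapunov function can be replaced, with no loss of rate, by an $\ell_p$ distance in separately rescaled coordinates. With smooth weights, the test is therefore necessary on compact sets, up to an arbitrarily small loss of rate. With constant weights and a strongly connected network, it characterizes when one state separable or flow separable function serves for all constant inputs. Every exponent $p\in(1,\infty)$ is needed, and we give a planar contractive monotone system with no separable contraction metric.
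\end{abstract}

\section{Introduction}

Monotone systems are those whose flow preserves an ordering of the states \cite{Smith}. In the linear case, asymptotic stability can always be certified by a \emph{separable} Lyapunov function, meaning a sum or a maximum of functions of single coordinates \cite{Rantzer}. Such certificates scale to large networks. Nonlinear versions for a given equilibrium are studied in \cite{Dirr,Feyz}.

Contraction asks for more than stability of one equilibrium: all solutions must approach each other exponentially \cite{LS,Sontag}. Coogan \cite[Theorems 2 and 3]{Coogan16} linked the two subjects. Let $J(x)$ be the Jacobian of a monotone system, and suppose that a fixed positive vector $v$ or $w$ satisfies
\begin{equation}\label{eq:old}
v^TJ(x)\le c\,v^T\quad\forall x\qquad\text{or}\qquad J(x)w\le c\,w\quad\forall x
\end{equation}
with $c<0$. Then a weighted $\ell_1$ or $\ell_\infty$ norm gives one Lyapunov function that is separable in the state and another that is separable in the vector field. In \cite{Coogan19} the $i$th weight is allowed to depend on $x_i$.

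It has not been known how much these conditions miss. Contraction in a \emph{prescribed} norm is characterized in \cite{JDB}. The converse theorems of \cite{KBC} give weights that depend on the whole state, so the resulting metrics are not separable; see also \cite[Theorem 19]{Avram} for a converse on compact invariant sets. Manchester and Slotine constructed separable quadratic metrics for special classes, including linearly coupled systems. They asked which additional conditions, if any, give a contracting monotone system a separable contraction metric \cite[Problem 3]{MS}. The problem is again listed as open in \cite{RUM}.

This paper treats autonomous systems with scalar nodes. We replace \eqref{eq:old} by
\begin{equation}\label{eq:test}
\alpha\frac{(v^TJ(x))_i}{v_i}+(1-\alpha)\frac{(J(x)w)_i}{w_i}+\frac{\theta_i'(x_i)}{\theta_i(x_i)}f_i(x)\le c,
\qquad v_i^{\alpha}w_i^{\alpha-1}=\theta_i(x_i),\qquad i=1,\dots,n.
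\end{equation}
Here $f$ is the vector field, the $\theta_i$ are weights, $\alpha=1/p\in[0,1]$, and the positive vectors $v,w$ may be chosen anew at every $x$. The conditions of \cite{Coogan16,Coogan19} are the endpoints $\alpha=1$ and $\alpha=0$. For every $\alpha$, the test yields state and flow separable Lyapunov functions (Theorem~\ref{thm:suff}).

Our main contribution is the converse, which assumes no smoothness, convexity or homogeneity of the Lyapunov function. If $J$ is irreducible on an open rectangle, any separable incremental Lyapunov function can be replaced by a weighted $\ell_p$ distance (Theorem~\ref{thm:incr}). For strongly connected networks, the same holds, with constant weights, for state or flow separable functions that serve for all constant inputs (Theorem~\ref{thm:const}). Neither theorem needs monotonicity. For monotone systems they make \eqref{eq:test} necessary: globally when the weights are constant, and otherwise on compact sets with an arbitrarily small loss in $c$ (Theorem~\ref{thm:nec}). The test is convex jointly in $\alpha$ and $\log\theta$. Examples show that no intermediate $\alpha$ can be omitted, and that the problem of \cite{MS} does require additional conditions.

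Sections \ref{sec:not} and \ref{sec:setup} fix notation and definitions. Section~\ref{sec:contr} states the converse theorems for general systems, and Section~\ref{sec:mono} develops the test for monotone ones. Section~\ref{sec:ex} contains the examples. Section~\ref{sec:disc} discusses reducible networks and the origins of the methods, and Section~\ref{sec:concl} concludes. The converse theorems are proved in the appendix.

\section{Notation}\label{sec:not}

Vector inequalities hold entry by entry, $[b]$ is the diagonal matrix with diagonal $b$, and $e_i$ is the $i$th unit vector. The symbol $\bigoplus$ stands for either $\sum$ or $\max$, with the same choice throughout a statement. A matrix $A$ is \emph{Metzler} if $A_{ij}\ge0$ for $i\ne j$. It is \emph{irreducible} if the graph with an arc $j\to i$ whenever $A_{ij}\neq0$ is strongly connected.

We write $|\cdot|_p$ for the $\ell_p$ norm, $\|\cdot\|_p$ for the induced norm, and $\mu_p(A)=\lim_{t\downarrow0}(\|I+tA\|_p-1)/t$ for the matrix measure. We use the following standard facts \cite{DV}. The measure is subadditive and positively homogeneous, $A_{ii}\le\mu_p(A)\le\|A\|_p$, and $\mu_p([b])=\max_ib_i$. Also, $\mu_p(A)\le c$ if and only if $\|e^{tA}\|_p\le e^{ct}$ for all $t\ge0$. Finally, if $\dot y=A(t)y$ and $\mu_p(A(t))\le c$, then $|y(t)|_p\le e^{ct}|y(0)|_p$ (Coppel's inequality).

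\section{Problem Setup}\label{sec:setup}

Let $\X=\X_1\times\dots\times\X_n$ be a product of open intervals, possibly unbounded, with $n\ge2$. We study
\begin{equation}\label{eq:sys}
\dot x=f(x),\qquad f\in C^1(\X,\R^n),
\end{equation}
with Jacobian $J(x)$ and flow $\phi(t,x)$. Statements about solutions refer to the times $t\ge0$ at which they exist. A set $K\subseteq\X$ is \emph{forward invariant} if solutions starting in $K$ exist and stay in $K$ for all $t\ge0$. The system is \emph{monotone} if $J(x)$ is Metzler for every $x$, which is equivalent to preservation of the order \cite{Smith}. Its \emph{interconnection graph} has an arc $j\to i$ if $J_{ij}$ is not identically zero.

As in \cite{Coogan16}, a \emph{Lyapunov function} on $K$ for an equilibrium $x^*$ is continuous, nonnegative, radially unbounded, zero only at $x^*$, and nonincreasing with limit zero along solutions. It is \emph{state separable} if it has the form $\bigoplus_iV_i(x_i)$, and \emph{flow separable} if it has the form $\bigoplus_iW_i(f_i(x))$. The form $\bigoplus_iV_i(x_i,f_i(x))$ is called \emph{agent separable} \cite{Coogan19}. To compare two arbitrary solutions we use the following notion.

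\begin{definition}\label{def:incr}
Let $V(x,y)=\bigoplus_iV_i(x_i,y_i)$, where each $V_i:\X_i^2\to[0,\infty)$ is continuous and vanishes exactly on the diagonal. We call $V$ a \emph{separable incremental Lyapunov function of rate $0$} if it is nonincreasing along every pair of solutions. It has \emph{rate $c<0$} if there is $q\in(0,\infty)$ such that
\begin{equation}\label{eq:rate}
V(x(t),y(t))\le e^{qct}\,V(x(0),y(0))
\end{equation}
for every pair of solutions, and $\liminf_{y\to z}V(z,y)/|y-z|_2^q>0$ for at least one $z\in\X$.
\end{definition}

The lower bound only calibrates the rate, since the exponent in \eqref{eq:rate} can be changed by taking powers of $V$. At rate $0$ no bound is imposed.

\emph{Weights} are locally integrable functions $\theta_i:\X_i\to(0,\infty)$. Put $\Theta(x)=[(\theta_i(x_i))_i]$ and $h(x)=(h_i(x_i))_i$, where $h_i$ is an indefinite integral of $\theta_i$. For $C^1$ weights, the Jacobian of \eqref{eq:sys} in the coordinates $h(x)$ is
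\[
J_\theta(x)=\big[\big(\theta_i'(x_i)f_i(x)/\theta_i(x_i)\big)_i\big]+\Theta(x)J(x)\Theta(x)^{-1}.
\]

\begin{definition}
The system is \emph{unboundedly coupled} if each $J_{ii}$ is bounded below and each $f_i$ is unbounded both above and below on every slice $\{x\in\X:x_i=a\}$, $a\in\X_i$.
\end{definition}

This holds, for instance, if $\X=\R^n$, $J$ is bounded, and each row of $J$ has a fixed off-diagonal entry that is bounded away from zero.

\section{Separable Contraction}\label{sec:contr}

Monotonicity is not assumed in this section. We begin with a known estimate; compare \cite[Proposition 2]{Coogan19}.

\begin{prop}\label{prop:contr}
Let $\theta$ be $C^1$ weights and let $K\subseteq\X$ be such that $h(K)$ is convex. If $\mu_p(J_\theta(x))\le c$ on $K$, then solutions that remain in $K$ satisfy
\begin{align}
|h(x(t))-h(y(t))|_p&\le e^{ct}\,|h(x(0))-h(y(0))|_p,\label{eq:dist}\\
|\Theta(x(t))f(x(t))|_p&\le e^{ct}\,|\Theta(x(0))f(x(0))|_p.\label{eq:flow}
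\end{align}
\end{prop}

\begin{proof}
The vector $h(x(t))-h(y(t))$ solves a linear equation whose matrix is an average of values of $J_\theta$, taken along a segment in $h(K)$. The vector $\Theta f$ solves the linear equation with matrix $J_\theta(x(t))$. Apply Coppel's inequality to both.
\end{proof}

The set $h(K)$ is convex if $K$ is a rectangle, or if $K$ is convex and the weights are constant. The next theorem shows that \eqref{eq:dist} accounts for every separable certificate.

\begin{thm}\label{thm:incr}
Let $J(x)$ be irreducible for every $x\in\X$, and let $c\le0$. The system has a separable incremental Lyapunov function of rate $c$ if and only if \eqref{eq:dist} and \eqref{eq:flow} hold for all solutions, for some $p\in[1,\infty]$ and some weights with $\log\theta_i$ locally of bounded variation. It has a max-separable one if and only if this is so with $p=\infty$. In either case, $p$ and $\theta$ can be chosen so that also:
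\begin{enumerate}
\item[(i)] for every compact $Q\subset\X$ and every $\bar c>c$, there are $C^\infty$ weights $\hat\theta$ with $\mu_p(J_{\hat\theta}(x))\le\bar c$ on $Q$;
\item[(ii)] if the system is unboundedly coupled, then $\theta$ is constant and $\mu_p(\Theta J(x)\Theta^{-1})\le c$ on $\X$.
\end{enumerate}
\end{thm}

We turn to the functions constructed in \cite{Coogan16}. A hypothesis on $J$ alone, such as \eqref{eq:old}, is unaffected by adding a constant input $u$ to $f$. The resulting separable function therefore serves for all $u$ at once. We can say exactly when such a function exists.

Let $W(\delta)=\bigoplus_iW_i(\delta_i)$, where each $W_i:\R\to[0,\infty)$ is continuous and vanishes exactly at $0$. We say that $W$ has \emph{rate $0$} along a family of curves $\delta(t)$ if it is nonincreasing along them. It has \emph{rate $c<0$} if, for some $q\in(0,\infty)$, all the curves satisfy $W(\delta(t))\le e^{qct}W(\delta(0))$ and $\liminf_{\delta\to0}W(\delta)/|\delta|_2^q>0$.

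\begin{thm}\label{thm:const}
Let the interconnection graph be strongly connected, and let $c\le0$. The following are equivalent.
\begin{enumerate}
\item[(a)] There are $p\in[1,\infty]$ and constant weights with $\mu_p(\Theta J(x)\Theta^{-1})\le c$ on $\X$.
\item[(b)] Some separable $W$ has rate $c$ along $x(t)-z$, for all $z\in\X$ and all solutions of $\dot x=f(x)-f(z)$.
\item[(c)] Some separable $W$ has rate $c$ along $\dot x(t)$, for all $u\in\R^n$ and all solutions of $\dot x=f(x)+u$.
\end{enumerate}
In (b) or (c), $W$ can be taken max-separable if and only if (a) holds with $p=\infty$.
\end{thm}

Both theorems follow from a more general lemma and are proved in the appendix.

\section{Contractive Monotone Systems}\label{sec:mono}

For Metzler matrices, every $\mu_p$ can be computed from scaled row and column sums.

\begin{prop}\label{prop:test}
Let $A$ be Metzler, $\theta\in\R^n$ positive, $\Theta=[\theta]$, and $\alpha=1/p\in[0,1]$. Suppose that $v,w>0$ satisfy
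\begin{equation}\label{eq:mtest}
\alpha\frac{(v^TA)_i}{v_i}+(1-\alpha)\frac{(Aw)_i}{w_i}\le c,\qquad v_i^\alpha w_i^{\alpha-1}=\theta_i\qquad\forall i.
\end{equation}
Then $\mu_p(\Theta A\Theta^{-1})\le c$. Conversely, such $v,w$ exist if $\mu_p(\Theta A\Theta^{-1})<c$, or if $\mu_p(\Theta A\Theta^{-1})\le c$ and $A$ is irreducible.
\end{prop}

\begin{proof}
Replacing $(A,v,w)$ by $(\Theta A\Theta^{-1},\Theta^{-1}v,\Theta w)$, we may assume $\Theta=I$. For $\alpha=1$ or $\alpha=0$, the claim is the usual formula for $\mu_1$ or $\mu_\infty$ as the largest column or row sum.

Let $0<\alpha<1$. Differentiating the norm gives $\mu_p(A)=\max_{|z|_p=1}\sum_i\sgn(z_i)|z_i|^{p-1}(Az)_i$. Since $A$ is Metzler, we may restrict to $z\ge0$. With $m_i=z_i^p$, this becomes
\begin{equation}\label{eq:F}
\mu_p(A)=\max\Big\{F(m):m\ge0,\ \sum_im_i=1\Big\},\qquad F(m)=\sum_{i,j}A_{ij}m_i^{1-\alpha}m_j^{\alpha}.
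\end{equation}
The function $F$ is homogeneous of degree one. It is concave, because its diagonal terms are linear and the others have nonnegative coefficients.

The pairs with $v_i^\alpha w_i^{\alpha-1}=1$ are exactly those of the form $v_i=m_i^{1-\alpha}$, $w_i=m_i^\alpha$ with $m>0$. For such a pair, the inequality in \eqref{eq:mtest} reads $\partial_iF(m)\le c$. Concavity and Euler's identity then give $F(\bar m)\le\nabla F(m)^T\bar m\le c$ on the simplex. This proves the first claim.

Now let $A$ be irreducible and let $m$ attain the maximum in \eqref{eq:F}. If $m$ has a zero entry, there are $i,j$ with $m_i=0<m_j$ and $A_{ij}>0$. Moving mass $\epsilon$ from $j$ to $i$ gains a positive multiple of $\epsilon^{1-\alpha}$ and loses $O(\epsilon)$, contradicting maximality. Hence $m>0$, and all partial derivatives of $F$ at $m$ coincide. By Euler's identity they equal $F(m)=\mu_p(A)$, which gives \eqref{eq:mtest}. If $A$ is reducible and $\mu_p(A)<c$, apply this after adding a small positive number to every entry of $A$.
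\end{proof}

\begin{definition}
A number $\alpha\in[0,1]$ and $C^1$ weights $\theta$ \emph{pass the test at level $c$} on a set if, at each of its points $x$, some $v,w>0$ satisfy \eqref{eq:test}.
\end{definition}

No regularity of $v,w$ in $x$ is required. Proposition~\ref{prop:test} applies to the Metzler matrix $\Theta(x)^{-1}J_\theta(x)\Theta(x)$. It shows that the test implies $\mu_p(J_\theta(x))\le c$, and that the two are equivalent where $J(x)$ is irreducible.

\begin{thm}[Sufficiency]\label{thm:suff}
Let \eqref{eq:sys} be monotone and let $K\neq\emptyset$ be forward invariant. Suppose that $\alpha=1/p$ and weights $\theta$, bounded away from zero, pass the test at level $c$ on $K$, and that $h(K)$ is convex. Assume that either $c<0$ and $K$ is closed in $\R^n$, or $c=0$ and $K$ contains an equilibrium with Hurwitz Jacobian. Then $K$ contains an asymptotically stable equilibrium $x^*$ that attracts all of $K$. Of the functions
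\[
V_s(x)=|h(x)-h(x^*)|_p,\qquad V_f(x)=|\Theta(x)f(x)|_p,
\]
the first is a Lyapunov function on $K$. The second is nonincreasing with limit zero along solutions, and is a Lyapunov function on $K$ if $c<0$.
\end{thm}

\begin{proof}
Propositions \ref{prop:contr} and \ref{prop:test} give \eqref{eq:dist} and \eqref{eq:flow} on $K$. The lower bound on the weights makes $V_s$ radially unbounded.

Let $c<0$. By \eqref{eq:flow}, every solution has finite length and so converges to an equilibrium $x^*\in K$. This equilibrium is unique by \eqref{eq:dist}. The matrix $J(x^*)$ is similar to $J_\theta(x^*)$ and is therefore Hurwitz. Integrating \eqref{eq:flow} gives $V_s\le V_f/|c|$, so $V_f$ is positive definite and radially unbounded.

Let $c=0$. The points of $K$ attracted to $x^*$ form a relatively open set, by local asymptotic stability. By \eqref{eq:dist} this set is also relatively closed. Since $K$ is connected, it is all of $K$.
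\end{proof}

For $p<\infty$, $V_s^p$ is state sum-separable and $V_f^p$ is agent sum-separable. With constant weights, $V_f^p$ is flow sum-separable. For $p=\infty$, $V_s$ and $V_f$ are the corresponding max-separable functions. The choices $\alpha\in\{0,1\}$ give the conditions of \cite[Theorems 2 and 3]{Coogan16} and \cite[Theorems 1 and 2]{Coogan19}.

\begin{thm}[Necessity]\label{thm:nec}
Let \eqref{eq:sys} be monotone and let $c\le0$.
\begin{enumerate}
\item[(i)] Suppose that the interconnection graph is strongly connected. Then each of (b) and (c) in Theorem~\ref{thm:const} holds if and only if some $\alpha$ and constant weights pass the test on $\X$ at every level $\bar c>c$.
\item[(ii)] Suppose that $J$ is irreducible on $\X$ and that a separable incremental Lyapunov function of rate $c$ exists. Then there is $\alpha$ such that, for every compact $Q\subset\X$ and $\bar c>c$, some smooth weights pass the test with $\alpha$ at level $\bar c$ on $Q$.
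\item[(iii)] Suppose that $J$ is irreducible on $\X$ and that the system is unboundedly coupled. Then a separable incremental Lyapunov function of rate $c$ exists if and only if some $\alpha$ and constant weights pass the test at level $c$ on $\X$.
\end{enumerate}
Each part remains true with ``max-separable'' in place of ``separable'' and with $\alpha=0$.
\end{thm}

\begin{proof}
Apply Proposition~\ref{prop:test} to the matrix measure bounds in Theorem~\ref{thm:const}(a), Theorem~\ref{thm:incr}(i) and Theorem~\ref{thm:incr}(ii), respectively. The ``if'' part of (iii) also uses Proposition~\ref{prop:contr}.
\end{proof}

Under these hypotheses, then, the row condition already covers all max-separable certificates. The column condition does not cover all sum-separable ones, as Example~\ref{ex:p} will show.

\begin{corollary}\label{cor:compact}
Let \eqref{eq:sys} be monotone and let $J$ be irreducible on a compact rectangle $K\subset\X$. A separable incremental Lyapunov function of negative rate exists on some open rectangle containing $K$ if and only if some $\alpha$ and polynomial weights, positive on $K$, pass the test on $K$ at a negative level.
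\end{corollary}

\begin{proof}
Irreducibility persists on a slightly larger open rectangle. Apply Theorem~\ref{thm:incr}(i) there, approximate the weights in $C^1$ by polynomials, and use Proposition~\ref{prop:test}. Conversely, a negative bound on $\mu_p(J_\theta)$ persists on a slightly larger open rectangle, where Proposition~\ref{prop:contr} applies.
\end{proof}

The exponent need not be guessed in advance.

\begin{prop}\label{prop:convex}
For a monotone system, the pairs $(\alpha,\log\theta)$ that pass the test at a given level on a given set form a convex set.
\end{prop}

\begin{proof}
Fix $x$ and take two solutions $(\alpha^k,\theta^k,v^k,w^k)$, $k=0,1$, of \eqref{eq:test}. Let $t_0,t_1\ge0$ sum to one. Put $\alpha=\sum_kt_k\alpha^k$ and choose $v,w>0$ with
\[
\alpha\log v=\sum_kt_k\alpha^k\log v^k,\qquad(1-\alpha)\log w=\sum_kt_k(1-\alpha^k)\log w^k.
\]
The equality in \eqref{eq:test} then holds with $\log\theta=\sum_kt_k\log\theta^k$. Since $J$ is Metzler, $(v^TJ)_i/v_i$ is convex in $\log v$ and $(Jw)_i/w_i$ is convex in $\log w$. The remaining term is linear in $\log\theta$. Hence the inequality holds too.
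\end{proof}

\begin{corollary}\label{cor:helly}
Let \eqref{eq:sys} be monotone and unboundedly coupled, with $J$ irreducible on $\X$. A separable incremental Lyapunov function of rate $c\le0$ exists if and only if, on every set of $n+1$ states, some $\alpha$ and constant weights pass the test at level $c$.
\end{corollary}

\begin{proof}
Normalize $\theta_1=1$, and let $C_x\subset\R^n$ be the set of $(\alpha,\log\theta_2,\dots,\log\theta_n)$ that pass at $x$. It is convex by Proposition~\ref{prop:convex}. It is closed, being defined by $\|\Theta e^{tJ(x)}\Theta^{-1}\|_{1/\alpha}\le e^{ct}$ for all $t\ge0$.

For Metzler $A$ and $i\ne j$ we have $2\mu_p(A)\ge A_{ii}+A_{jj}+A_{ij}$. This follows from \eqref{eq:F} with $m=(e_i+e_j)/2$, or from the column and row formulas if $p\in\{1,\infty\}$. Thus $J_{ij}(x)\theta_i/\theta_j$ is bounded on $C_x$, and irreducibility makes $C_x$ bounded. By Helly's theorem, the sets $C_x$ have a common point if any $n+1$ of them do. Now apply Theorem~\ref{thm:nec}(iii).
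\end{proof}

\section{Examples}\label{sec:ex}

Both examples have the form
\begin{equation}\label{eq:ex}
\dot x=-\eta x+\sum_k\begin{pmatrix}-s_k\\1\end{pmatrix}\arsinh(r_kx_1-x_2),\qquad x\in\R^2,
\end{equation}
where $\eta\ge0$, $r_k,s_k\ge1$, and the $r_k$ are distinct. The Jacobian is
\[
J(x)=-\eta I+\sum_k\frac{A_k}{\sqrt{1+(r_kx_1-x_2)^2}},\qquad A_k=\begin{pmatrix}-r_ks_k&s_k\\r_k&-1\end{pmatrix}.
\]
The system is analytic, globally Lipschitz, monotone and unboundedly coupled, and $J$ is irreducible everywhere.

Call $p$ \emph{admissible} if some $C^1$ weights satisfy $\mu_p(J_\theta)\le0$ on $\R^2$. Such weights are constant: the diagonal entries of $J_\theta$ are nonpositive, while $f_i$ is unbounded in both directions on each slice. We claim that, with $\alpha=1/p$,
\begin{equation}\label{eq:L}
|\log(\theta_2/\theta_1)-L_k|\le\sqrt{2\eta}\quad\forall k,\qquad L_k:=\alpha\log s_k-(1-\alpha)\log r_k.
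\end{equation}

Letting $x=t(1,r_k)$ with $t\to\infty$ gives $\mu_p(\Theta A_k\Theta^{-1})\le\eta$. Take $v,w$ from Proposition~\ref{prop:test}, and write $v_2/v_1=as_k$ and $w_2/w_1=br_k$. The inequalities \eqref{eq:mtest} become
\[
r_ks_k\big(\alpha(a-1)+(1-\alpha)(b-1)\big)\le\eta,\qquad\alpha(a^{-1}-1)+(1-\alpha)(b^{-1}-1)\le\eta.
\]
Divide the first by $r_ks_k\ge1$, add the second, and use $a+a^{-1}-2\ge\log^2a$. This gives $\alpha\log^2a+(1-\alpha)\log^2b\le2\eta$. Since $\log(\theta_2/\theta_1)-L_k=\alpha\log a-(1-\alpha)\log b$, the Cauchy--Schwarz inequality yields \eqref{eq:L}.

\begin{example}[Every exponent is needed]\label{ex:p}
Fix $p_0\in(1,\infty)$ and take $(r_k,s_k)=(1,1)$ and $(2,2^{p_0-1})$. Proposition~\ref{prop:test} with $v=(1,s_k)$ and $w=(1,r_k)$ gives $\mu_{p_0}(A_k)\le0$, so $\mu_{p_0}(J(x))\le-\eta$. For $\eta>0$, Theorem~\ref{thm:suff} provides the global Lyapunov functions
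\[
|x_1|^{p_0}+|x_2|^{p_0}\qquad\text{and}\qquad|f_1(x)|^{p_0}+|f_2(x)|^{p_0}.
\]
Here $L_1=0$ and $L_2=(p_0/p-1)\log2$. By \eqref{eq:L}, every admissible $p$ satisfies
\[
|p_0/p-1|\le2\sqrt{2\eta}/\log2.
\]

For $p_0=3$ and $\eta=0.01$, this forces $2.1<p<5.1$. The $\ell_1$ and $\ell_\infty$ conditions of \cite{Coogan16,Coogan19} therefore fail for all weights, and there is no separable quadratic contraction metric.

For $\eta=0$, the only admissible exponent is $p_0$. The origin is still globally asymptotically stable by Theorem~\ref{thm:suff}, because $J(0)$ has negative trace and determinant $2^{p_0-1}-1>0$.
\end{example}

\begin{example}[No separable metric]\label{ex:none}
Take $\eta=10^{-4}$ and $(r_k,s_k)=(1,1)$, $(4,3/2)$, $(16,11/6)$. With $P=\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$ we have
\[
PA_k=-(2-s_k)\begin{pmatrix}r_k\\-1\end{pmatrix}\begin{pmatrix}r_k&-1\end{pmatrix}\preceq0.
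\]
Hence $PJ(x)+J(x)^TP\preceq-2\eta P$, and the system is contracting in a constant Euclidean norm.

Suppose that some $p$ is admissible. By \eqref{eq:L},
\[
|\alpha\log6-\log4|=|L_2-L_1|\le2\sqrt{2\eta},\qquad
\alpha\log\tfrac{27}{22}=2L_2-L_1-L_3\le4\sqrt{2\eta}.
\]
The first inequality gives $\alpha>0.75$ and the second gives $\alpha<0.28$, a contradiction. By Theorem~\ref{thm:incr}(ii), the system has no separable incremental Lyapunov function on $\R^2$, even of rate $0$. The cases $p=2$ and $p=\infty$ exclude the metrics $\sum_im_i(x_i)\delta_i^2$ and $\max_im_i(x_i)\delta_i^2$ of \cite[Section 3]{MS}. Thus contraction and monotonicity alone do not suffice in \cite[Problem 3]{MS}.
\end{example}

\section{Discussion}\label{sec:disc}

Some connectivity assumption is unavoidable. Take two uncoupled copies of Example~\ref{ex:p} with $\eta=0$ and different values of $p_0$. This system has a sum-separable incremental Lyapunov function, but no single exponent serves both copies. On bounded domains, the state version of Theorem~\ref{thm:const} extends to arbitrary graphs as follows.

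\begin{prop}\label{prop:red}
Let $\X$ and $J$ be bounded. Let $B_1,\dots,B_m$ be the strongly connected components of the interconnection graph, and let $J^k$ be the diagonal block of $J$ indexed by $B_k$. Then Theorem~\ref{thm:const}(b) holds for some sum-separable $W$ and some $c<0$ if and only if there are exponents $p_k\in[1,\infty)$ and constant weights $\Theta_k$ such that $\sup_x\mu_{p_k}(\Theta_kJ^k(x)\Theta_k^{-1})<0$ for every $k$, and $p_l\le p_k$ whenever an arc leads from $B_l$ to $B_k$.
\end{prop}

The proof is in the appendix.

Our converse theorems concern functions that serve all pairs of solutions, or all constant inputs. They do not rule out a separable Lyapunov function tailored to a single equilibrium. For monotone systems, such functions exist on compact sets under much weaker assumptions \cite{Dirr,Feyz}.

Several tools used here come from other settings. Proposition~\ref{prop:test} is a matrix measure form of the Schur test for positive operators \cite{HS}, and weights of the form $v_i^{1/p}w_i^{1/p-1}$ are classical for a single nonnegative matrix \cite{SW}. Proposition~\ref{prop:convex} and the convexity used in the appendix are instances of operator interpolation \cite{Stein}. Extracting a power function by averaging dilations is the idea by which Lindenstrauss and Tzafriri found $\ell_p$ spaces inside Orlicz sequence spaces \cite{LT}. Our choice of scales is of P\'olya peak type \cite{DS}. Rosier \cite{Rosier} also integrates over dilations to make a Lyapunov function homogeneous, but he first composes it with a cutoff, which would destroy a sum structure.

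\section{Conclusions}\label{sec:concl}

The column and row conditions for contractive monotone systems are the endpoints of one convex test. For irreducible systems with scalar nodes, this test decides whether a separable incremental Lyapunov function of negative rate exists near a compact rectangle. Under unbounded coupling it decides the global question at the exact rate, and any failure is witnessed by $n+1$ states. Vector-valued nodes, time-varying systems, and state-dependent weights on reducible networks are not covered.

\appendix
\section{Proofs of Theorems \ref{thm:incr} and \ref{thm:const} and Proposition \ref{prop:red}}

\subsection{A homogenization lemma}

A \emph{gauge} is a continuous function $g$, defined near $0\in\R$, with $g(0)=0$ and $g(r)>0$ for $r\neq0$. Write $g^\pm(r)=g(\pm r)$ for $r\ge0$. The \emph{index} of $g$ is
\[
\pi(g)=\sup\Big\{\beta\in\R:\int_0^b(g^++g^-)(r)\,r^{-\beta-1}dr<\infty\Big\}\in[0,\infty],
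\]
which does not depend on the small number $b>0$.

Let $(g_s)_{s\in S}$ be a family of gauges. In this subsection $n\ge1$ is arbitrary. A \emph{transition} consists of labels $s,\bar s\in S^n$, a number $\tau\ge0$, and a $C^1$ map $G$ from a neighborhood of $0\in\R^n$ to $\R^n$, such that $G(0)=0$ and
\begin{equation}\label{eq:trans}
\bigoplus_ig_{\bar s_i}(G_i(\delta))\le e^{-\tau}\bigoplus_ig_{s_i}(\delta_i)\qquad\text{for all small }\delta.
\end{equation}
Put $M=DG(0)$, and draw an arc $s_j\to\bar s_i$ whenever $M_{ij}\ne0$. Along such an arc,
\begin{equation}\label{eq:arc}
g_{\bar s_i}(G_i(re_j))\le g_{s_j}(r)\qquad\text{for small }|r|,
\end{equation}
and $r\mapsto G_i(re_j)$ is a local diffeomorphism fixing $0$. In particular, $\pi(g_{s_j})\le\pi(g_{\bar s_i})$.

\begin{lemma}\label{lem:hom}
Consider a collection of transitions whose arcs make $S$ strongly connected. Fix $o\in S$ and $q\in(0,\infty]$. If $q<\infty$, assume $\liminf_{r\to0}g_o(r)/|r|^q>0$. Put $p=\pi(g_o)$, so that $p\le q$.
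\begin{enumerate}
\item[(A)] If $\bigoplus=\sum$ and $p<\infty$, there is $d:S\to(0,\infty)$ such that every transition in the collection satisfies
\begin{equation}\label{eq:A}
\sum_id_{\bar s_i}|(M\delta)_i|^p\le e^{-\tau}\sum_id_{s_i}|\delta_i|^p\qquad\forall\delta\in\R^n,
\end{equation}
with the convention $0^0=0$.
\item[(B)] Otherwise, there is $\omega:S\to(0,\infty)$ such that every transition in the collection satisfies
\begin{equation}\label{eq:B}
\sum_j|M_{ij}|\,\omega_{s_j}\le e^{-\tau/q}\,\omega_{\bar s_i}\qquad\forall i.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Lim_k$ denote the limit along a fixed free ultrafilter on the positive integers.

\emph{(A), choice of scales.} Let $\varphi_0=g_o^++g_o^-$ on $[0,b_0]$, where $b_0\le1$. For $k\ge2$, put $\gamma_k=\log(1+1/k)/(2\log k)$, choose $p_k\in(p,p+\gamma_k)$, and let
\[
I_k(\epsilon)=\int_\epsilon^{b_0}\varphi_0(r)r^{-p_k-1}dr.
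\]
Then $p_k\to p$. For fixed $k$, we have $I_k(\epsilon)\to\infty$ as $\epsilon\downarrow0$. Comparison with the convergent integral at an exponent $\beta\in(p_k-\gamma_k,p)$ shows that $I_k(\epsilon)=o(\epsilon^{-\gamma_k})$.

Suppose that $I_k(\epsilon/k)>(1+1/k)I_k(k\epsilon)$ for all small $\epsilon$. Iteration would give $I_k(\epsilon k^{-2m})\ge k^{2m\gamma_k}I_k(\epsilon)$ for small $\epsilon$ and all $m$, contradicting the last estimate. We can therefore choose $\epsilon_k<b_0/k^2$ with
\[
I_k(\epsilon_k)\ge k,\qquad I_k(\epsilon_k/k)\le(1+1/k)I_k(k\epsilon_k).
\]
Define the measure $\nu_k(dr)=r^{-p_k-1}dr/I_k(\epsilon_k)$. Then
\begin{equation}\label{eq:window}
\int_{\epsilon_k}^{b_0}\varphi_0\,d\nu_k=1,\qquad\int_{\epsilon_k/k}^{k\epsilon_k}\varphi_0\,d\nu_k\le\frac1k.
\end{equation}

\emph{(A), an additive functional.} For continuous $\varphi\ge0$ on an interval $[0,b]$, set
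\[
\Lambda(\varphi)=\Lim_k\int_{\epsilon_k}^b\varphi\,d\nu_k\in[0,\infty].
\]
Since $I_k(\epsilon_k)\to\infty$, this depends only on the germ of $\varphi$ at $0$. The functional $\Lambda$ is additive, positively homogeneous and monotone. Call $\varphi$ \emph{tame} if $\Lambda(\varphi)<\infty$ and $\int_{\epsilon_k/L}^{L\epsilon_k}\varphi\,d\nu_k\to0$ for every $L>1$. By \eqref{eq:window}, $\varphi_0$ is tame and $\Lambda(\varphi_0)=1$. A nonnegative function that lies below a tame function near $0$ is tame.

Let $\psi$ be $C^1$ with $\psi(0)=0$ and $\psi'(0)>0$. We claim that if $\varphi$ is tame, then so is $\varphi\circ\psi$, and
\begin{equation}\label{eq:scale}
\Lambda(\varphi\circ\psi)=\psi'(0)^p\Lambda(\varphi).
\end{equation}
Indeed, under the substitution $y=\psi(r)$,
\[
r^{-p_k-1}dr=\frac{(\psi(r)/r)^{p_k+1}}{\psi'(r)}\,y^{-p_k-1}dy.
\]
The fraction is uniformly as close to $\psi'(0)^p$ as we wish on $(0,b]$, once $b$ is small and $k$ is large. The substitution changes the endpoints $\epsilon_k$ and $L^{\pm1}\epsilon_k$ only by factors bounded above and below, and tameness makes this change negligible. This proves the claim. Applying it to $\psi^{-1}$ shows also that $\varphi$ is tame whenever $\varphi\circ\psi$ is.

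\emph{(A), conclusion.} Both $g_o^\pm$ are tame. By \eqref{eq:arc}, tameness of both halves of a gauge propagates along arcs. So all $g_s^\pm$ are tame, and
\[
d_s:=\Lambda(g_s^+)+\Lambda(g_s^-)<\infty.
\]
Fix a transition and $\delta\in\R^n$. Write \eqref{eq:trans} at $r\delta$ and at $-r\delta$, add the two inequalities, and discard the terms on the left with $(M\delta)_i=0$. Apply $\Lambda$ in the variable $r$. By \eqref{eq:scale}, the result is \eqref{eq:A}. In particular, $d_{\bar s_i}|M_{ij}|^p\le d_{s_j}$ along every arc. Since $d_o=1$ and every label has a path to $o$, all $d_s$ are positive.

\emph{(B), widths of sublevel sets.} Choose an interval $[-b_s,b_s]$ in the domain of each $g_s$. For $\sigma\in\R$, put
\[
\rho_s^\pm(\sigma)=\max\{r\in[0,b_s]:g_s^\pm(r)\le e^{-\sigma}\},\qquad\rho_s=\rho_s^++\rho_s^-.
\]
These functions are positive and nonincreasing, and they tend to $0$ as $\sigma\to\infty$. Taking $r=\pm\rho_{s_j}^\pm(\sigma)$ in \eqref{eq:arc} gives $\rho_{s_j}=O(\rho_{\bar s_i})$ as $\sigma\to\infty$. By strong connectivity, each function $R_s=\log(\rho_s/\rho_o)$ is bounded on $[0,\infty)$. Define
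\[
\log\omega_s=\Lim_k\frac1k\int_0^kR_s(\sigma)\,d\sigma,\qquad E=\log\rho_o.
\]

Fix a transition and a nonzero row $i$ of $M$; for a zero row, \eqref{eq:B} is trivial. Let $\delta^+$ and $\delta^-$ be vertices of the box $\prod_j[-\rho^-_{s_j}(\sigma),\rho^+_{s_j}(\sigma)]$ that maximize and minimize $(M\delta)_i$. For large $\sigma$, \eqref{eq:trans} gives
\[
g_{\bar s_i}(G_i(\delta^\pm))\le e^{-(\sigma+\Delta)},\qquad
\Delta:=\begin{cases}\tau&\text{if }\bigoplus=\max,\\-\log n&\text{if }\bigoplus=\sum.\end{cases}
\]
Hence $G_i(\delta^+)-G_i(\delta^-)\le\rho_{\bar s_i}(\sigma+\Delta)$. The left side equals $\sum_j|M_{ij}|\rho_{s_j}(\sigma)+o(\rho_o(\sigma))$. Therefore
\[
\log\sum_j|M_{ij}|e^{R_{s_j}(\sigma)}\le R_{\bar s_i}(\sigma+\Delta)+E(\sigma+\Delta)-E(\sigma)+o(1).
\]
Average over $\sigma\in[0,k]$ and use the convexity of the logarithm of a sum of exponentials. This gives
\begin{equation}\label{eq:avg}
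\log\sum_j|M_{ij}|\omega_{s_j}\le\log\omega_{\bar s_i}+\limsup_{k\to\infty}\frac1k\int_k^{k+\Delta}E(\sigma)\,d\sigma.
\end{equation}

\emph{(B), conclusion.} If $\bigoplus=\max$, the hypothesis on $g_o$ gives $E(\sigma)\le-\sigma/q+O(1)$; for $q=\infty$ this is trivial. The last term of \eqref{eq:avg} is then at most $-\tau/q$.

If $\bigoplus=\sum$, then $p=q=\infty$. Let $\rho=\rho_o^+(\sigma)$. For large $\sigma$ we have $g_o^+>e^{-\sigma}$ on $(\rho,2\rho)$. So, for every $\beta>0$,
\[
e^{-\sigma}\rho^{-\beta}\,\frac{1-2^{-\beta}}{\beta}\le\int_0^{b_o}g_o^+(r)r^{-\beta-1}dr<\infty.
\]
Thus $E(\sigma)\ge-\sigma/\beta-O(1)$ for every $\beta>0$. As $E$ is bounded above, $E(\sigma)=o(\sigma)$, and the last term of \eqref{eq:avg} vanishes. In both cases \eqref{eq:B} follows.
\end{proof}

For coupled systems in continuous time, the exponent in \eqref{eq:A} cannot be less than one.

\begin{lemma}\label{lem:p}
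Let $A(t)$ be continuous on $[0,T]$, with $A_{ij}(0)\ne0$ for some $i\ne j$, and let $\Phi$ be its state transition matrix. Let $p\in[0,\infty)$, and suppose that functions $d_k:[0,T]\to(0,\infty)$ satisfy
\[
\sum_kd_k(t_2)|(\Phi(t_2,t_1)\delta)_k|^p\le\sum_kd_k(t_1)|\delta_k|^p
\]
for all $t_1<t_2$ and all $\delta$, with $0^0=0$. Then $p\ge1$.
\end{lemma}

\begin{proof}
After shrinking $T$, there is $C>0$ such that $\Phi_{kk}(t_2,t_1)\ge e^{-C(t_2-t_1)}$ for all $k$ and $|\Phi_{ij}(t_2,t_1)|\ge(t_2-t_1)/C$. Taking $\delta=e_k$ shows that $\tilde d_k(t)=e^{-pCt}d_k(t)$ is nonincreasing. Taking $\delta=e_j$ and keeping the terms $i$ and $j$ gives
\[
\tilde d_j(t_1)-\tilde d_j(t_2)\ge\tilde d_i(T)\big((t_2-t_1)/C\big)^p.
\]
Summing over $m$ equal subintervals of $[0,T]$ shows that $m^{1-p}$ is bounded in $m$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:const}}

Assume (a). Proposition~\ref{prop:contr}, applied to $f+u$, gives (b) and (c). We take $W=|\Theta\delta|_p^p$ and $q=p$ if $p<\infty$, and $W=|\Theta\delta|_\infty$ and $q=1$ otherwise.

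For the converse, let $S=\{1,\dots,n\}$, $g_i=W_i$, and $s=\bar s=(1,\dots,n)$. Fix $z\in\X$ and $t>0$. Put $\tau=-qct$ if $c<0$. Put $\tau=0$ and $q=\infty$ if $c=0$.

Under (b), let $G(\delta)=x(t)-z$, where $x(\cdot)$ solves $\dot x=f(x)-f(z)$ from $z+\delta$. Then $DG(0)=e^{tJ(z)}$. Under (c), let $G(\delta)=\dot x(t)$, where $x(\cdot)$ solves $\dot x=f(x)-f(z)+\delta$ from $z$. Then $\dot x(0)=\delta$, and again
\[
DG(0)=J(z)\int_0^te^{\sigma J(z)}d\sigma+I=e^{tJ(z)}.
\]
In either case $G$ is $C^1$ near $0$ and defines a transition. As $z$ and $t$ vary, the arcs include those of the interconnection graph, so Lemma~\ref{lem:hom} applies.

In case (A), Lemma~\ref{lem:p} gives $1\le p\le q$, and we put $\theta_i=d_i^{1/p}$. In case (B), which includes every max-separable $W$, we take the exponent $p=\infty$ and put $\theta_i=1/\omega_i$. In both cases $\|\Theta e^{tJ(z)}\Theta^{-1}\|_p\le e^{ct}$ for all $z$ and $t$, which is (a). \qed

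\subsection{Proof of Theorem \ref{thm:incr}}

If \eqref{eq:dist} holds with locally bounded $\log\theta_i$, then $|h(x)-h(y)|_p^p$, or $|h(x)-h(y)|_\infty$ when $p=\infty$, satisfies Definition~\ref{def:incr}. Conversely, let $V$ have rate $c$.

\emph{Step 1: pointwise weights.} Let $S=\{(i,a):1\le i\le n,\ a\in\X_i\}$ and $g_{(i,a)}(r)=V_i(a,a+r)$. Each $t\ge0$ and $x$ for which $\phi(t,x)$ exists defines a transition, with
\[
s_i=(i,x_i),\qquad\bar s_i=(i,\phi_i(t,x)),\qquad G(\delta)=\phi(t,x+\delta)-\phi(t,x).
\]
We choose $\tau$ and $q$ as in the previous proof. If $c<0$, we take $o=(1,z_1)$, with $z$ from Definition~\ref{def:incr}.

Suppose that $J_{ij}(x)\ne0$ with $i\ne j$. The implicit function theorem gives $\xi(t)\to0$ such that $\phi_i(t,x+\xi(t)e_i)=x_i$ for small $t$. The corresponding matrix is $M=I+tJ(x)+o(t)$, so there is an arc $(j,x_j)\to(i,x_i)$. Any two labels with different first entries belong to a common point $x$, and irreducibility of $J(x)$ joins them by a path. Since $n\ge2$, the set $S$ is strongly connected.

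Apply Lemma~\ref{lem:hom}, and in case (A) apply Lemma~\ref{lem:p} along any solution. As before, we obtain $p\in[1,\infty]$, equal to $\infty$ if $V$ is max-separable, and functions $\theta_i:\X_i\to(0,\infty)$ such that
\begin{equation}\label{eq:point}
\big\|\Theta(\phi(t,x))\,D_x\phi(t,x)\,\Theta(x)^{-1}\big\|_p\le e^{ct}
\end{equation}
for all such $t$ and $x$. Since $D_x\phi(t,x)f(x)=f(\phi(t,x))$, this proves \eqref{eq:flow}. So far the $\theta_i$ are not even known to be measurable.

\emph{Step 2: regularity.} Let $\ell_i=\log\theta_i$. Suppose that $f_i(x)\ne0$, and let $x(t)$ be the solution through $x$, for $t$ in a two-sided neighborhood of $0$. For $t_1<t_2$ tending to $0$, the $(i,i)$ entry of \eqref{eq:point} gives
\[
\ell_i(x_i(t_2))-\ell_i(x_i(t_1))\le(-J_{ii}(x)+o(1))(t_2-t_1).
\]
The map $t\mapsto x_i(t)$ is a local diffeomorphism. Hence
\begin{equation}\label{eq:quot}
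\limsup_{a,b\to x_i,\ a\ne b}\ f_i(x)\,\frac{\ell_i(b)-\ell_i(a)}{b-a}\le-J_{ii}(x).
\end{equation}

Suppose instead that $f_i(x)=0$. By irreducibility, $J_{ij}(x)\neq0$ for some $j\ne i$, so $f_i$ takes both signs on the slice through $x$. Then \eqref{eq:quot}, used at two points of that slice, shows that $\ell_i$ is Lipschitz near $x_i$.

In all cases, $\ell_i$ is locally the sum of a monotone function and a linear one. It is therefore locally bounded, locally of bounded variation, and differentiable almost everywhere. Differentiating \eqref{eq:point} at $t=0$ gives
\begin{equation}\label{eq:ae}
\mu_p(J_\theta(z))\le c\qquad\text{whenever every $\ell_i$ is differentiable at $z_i$.}
\end{equation}

If the system is unboundedly coupled, let $f_i(x)\to\pm\infty$ along a slice in \eqref{eq:quot}. This shows that $\ell_i$ has derivative zero at every point. Together with \eqref{eq:ae}, it proves (ii).

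\emph{Step 3: a convex function.} For $\lambda,b\in\R^n$, let
\[
H(x,\lambda,b)=\mu_p\big([b]+e^{[\lambda]}J(x)e^{-[\lambda]}\big).
\]
By subadditivity, $H$ is nondecreasing in $b$, and
\begin{equation}\label{eq:Hx}
|H(x,\lambda,b)-H(z,\lambda,b)|\le\big\|e^{[\lambda]}(J(x)-J(z))e^{-[\lambda]}\big\|_p.
\end{equation}

We claim that $H$ is convex in $(\lambda,b)$. A real matrix has the same $\ell_p$ operator norm over $\R$ and over $\mathbb C$, and diagonal unitary matrices are isometries. Hadamard's three lines theorem therefore shows that $\log\|e^{[\bar\lambda]}Me^{-[\lambda]}\|_p$ is convex in $(\lambda,\bar\lambda)$, for any real $M\ne0$. The claim follows because
\[
H(x,\lambda,b)=\lim_{t\downarrow0}\frac1t\log\big\|e^{[\lambda+tb]}(I+tJ(x))e^{-[\lambda]}\big\|_p.
\]
With $\ell(z)=(\ell_i(z_i))_i$ and $\ell'(z)=(\ell_i'(z_i))_i$, inequality \eqref{eq:ae} says that $H(z,\ell(z),[\ell'(z)]f(z))\le c$ for almost every $z$.

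\emph{Step 4: smoothing.} We may enlarge $Q$ to a compact rectangle. There are $C,\gamma>0$ such that, for all $x\in Q$, all $i$, and all real $y_i$ with $|y_i-f_i(x)|\le\gamma$,
\begin{equation}\label{eq:mon}
a\mapsto y_i\ell_i(a)-Ca\quad\text{is nonincreasing on }[x_i-\gamma,x_i+\gamma]\subset\X_i.
\end{equation}
Indeed, near a point where $f_i\ne0$, the number $y_i$ has the sign of $f_i$ and \eqref{eq:quot} applies. Near a point where $f_i=0$, the function $\ell_i$ is Lipschitz. Compactness makes the constants uniform.

Let $\chi_\epsilon\ge0$ be a mollifier supported in $[-\epsilon,\epsilon]$, with $\epsilon<\gamma$, and put $\ell_i^\epsilon=\chi_\epsilon*\ell_i$. The distributional derivative of a nonincreasing function is at most its almost everywhere derivative. So \eqref{eq:mon} with $y_i=f_i(x)$ gives
\begin{equation}\label{eq:sing}
f_i(x)\,(\ell_i^\epsilon)'(x_i)\le f_i(x)\,(\chi_\epsilon*\ell_i')(x_i),\qquad x\in Q.
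\end{equation}

For $x\in Q$ and $|z-x|_\infty\le\epsilon$, define $y\in\R^n$ by
\[
f(x)=(1-\sqrt\epsilon)f(z)+\sqrt\epsilon\,y.
\]
Then $y=f(x)+O(\sqrt\epsilon)$. For small $\epsilon$, \eqref{eq:mon} therefore gives $y_i\ell_i'(z_i)\le C$ wherever the derivative exists. Convexity and monotonicity of $H$ in $b$ yield, for almost every such $z$,
\[
H\big(z,\ell(z),[\ell'(z)]f(x)\big)\le(1-\sqrt\epsilon)\,c+\sqrt\epsilon\,\big(H(z,\ell(z),0)+C\big)=c+O(\sqrt\epsilon).
\]
By \eqref{eq:Hx}, replacing the first argument $z$ by $x$ costs $o(1)$, uniformly on $Q$. Now integrate in $z$ against $\prod_i\chi_\epsilon(x_i-z_i)$. Jensen's inequality and \eqref{eq:sing} give
\[
H\big(x,\ell^\epsilon(x),[(\ell^\epsilon)'(x)]f(x)\big)\le c+o(1)\qquad\text{uniformly for }x\in Q.
\]
The left side is $\mu_p(J_{\hat\theta}(x))$ for $\hat\theta_i=\exp\ell_i^\epsilon$, extended smoothly and positively to $\X_i$ from a neighborhood of the $i$th side of $Q$. This proves (i).

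\emph{Step 5: the distance.} Given two solutions on $[0,t]$, choose a compact rectangle $Q$ containing both. Apply Proposition~\ref{prop:contr} on $Q$ with the weights of Step 4. As $\epsilon\to0$, these weights converge to $\theta_i$ boundedly and almost everywhere. Their integrals therefore converge, and the limit is \eqref{eq:dist}. \qed

\subsection{Proof of Proposition \ref{prop:red}}

Suppose that $W$ exists, and use the transitions from the proof of Theorem~\ref{thm:const}. By \eqref{eq:arc}, the index $\pi(W_i)\le q$ does not decrease along arcs. It therefore has a common value $\pi_k$ on each $B_k$.

Restrict each transition to vectors supported in $B_k$, and discard the other components of $G$. Since $J$ is block triangular, the derivative of the restricted map is $e^{tJ^k(z)}$. Lemma~\ref{lem:hom}(A) applies with exponent $\pi_k$. If $|B_k|\ge2$, Lemma~\ref{lem:p} gives $\pi_k\ge1$, and we obtain weights with $\mu_{\pi_k}(\Theta_kJ^k\Theta_k^{-1})\le c$. If $|B_k|=1$, then \eqref{eq:A} reads $\pi_kJ^k(z)\le qc$, so $J^k\le c$ and every exponent works. Thus $p_k=\max\{\pi_k,1\}$ has the required properties.

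Conversely, number the components so that arcs between them increase the index. Along a solution of $\dot x=f(x)-f(z)$, let $N_k=|\Theta_k(x-z)_{B_k}|_{p_k}$. Write $l\to k$ if $l\neq k$ and an arc leads from $B_l$ to $B_k$. There are $a,C>0$, independent of $z$ and of the solution, such that almost everywhere
\[
\dot N_k\le-2aN_k+C\sum_{l\to k}N_l.
\]
The $N_l$ are bounded, and $p_l\le p_k$ in this sum. Young's inequality then gives a constant $C_1$ with
\[
\frac{d}{dt}N_k^{p_k}\le-aN_k^{p_k}+C_1\sum_{l<k}N_l^{p_l}.
\]
For small $\epsilon>0$, the sum-separable function $W=\sum_k\epsilon^kN_k^{p_k}$ satisfies $\dot W\le-(a/2)W$. It obeys the required lower bound with $q=\max_kp_k$. \qed

\end{document}
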